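# How sharp is the budget threshold for eliminating a network epidemic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SIS epidemic spreads on a graph with $n$ nodes and degrees at most $\Delta$, while a controller distributes a curing budget $r$ among the nodes. Let $\rho_T$ be the least budget that achieves extinction by a deadline $T\ge 1/\Delta$ with probability one half. We prove that this threshold is sharp for every graph and every initial infection, with a window of width $O(\sqrt{\Delta\rho_T}+\Delta)$.

Suppose in addition that $\rho_T$ and $T$ exceed large multiples, depending only on $\varepsilon$, of $\Delta\ln n$ and $\Delta(n/\rho_T)^2$, respectively. We show that with a budget of at most $(1-\varepsilon)\rho_T/4$, every policy needs time exponential in $\rho_T/\Delta$, except with exponentially small probability. This contains the lower bound of Drakopoulos, Ozdaglar, and Tsitsiklis. It needs neither bounded degrees nor linear resistance, and its range of budgets is optimal on each such instance up to a factor $4/(1-\varepsilon)$. The constant $1/4$ cannot be raised above $1/2$: for certain graphs of maximum degree four and certain initial infections, the optimal median extinction time is $n^{\Theta(\ln n)}$ over a range of budgets whose endpoints have ratio almost two.

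## 1. Introduction.

This paper concerns the dynamic control of an epidemic on a network when treatment can be delivered only at a limited rate. A generous budget removes the epidemic quickly, and a small one lets it survive for an exponentially long time. We ask how far apart these two budgets can be. Our main result shows that their ratio is at most about four, whatever the graph and its degrees, provided that the budget needed is large compared with the maximum degree times $\ln n$.

### 1.1. Preview of the model.

We use the controlled SIS model of Drakopoulos, Ozdaglar, and Tsitsiklis [5, 7]. Each infected node infects each healthy neighbor at rate one. A controller observes the epidemic and chooses curing rates whose sum never exceeds $r$. We write $\tau$ for the time at which the last infection disappears. For a deadline $T$, the *critical budget* $\rho_T$ is the infimum of the budgets with which some policy achieves $\mathbb P(\tau\le T)\ge 1/2$.

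### 1.2. Main contribution.

The main theorem of [7] treats graphs with a fixed degree bound $\Delta$, and initial sets whose *resistance*, a generalization of the CutWidth $W$, is at least $c_\gamma n$. Its proof shows that if $r\le c_rn$ with $c_r<c_\gamma^2/(40\Delta)$, then $\tau$ is exponential in $n$ with probability at least $1/2$. Conversely, a budget of $\max\{4W,16\Delta\log_2n\}$ gives fast extinction [5]. When all nodes start infected and $W=c_\gamma n$, these two budgets differ by a factor of $160\Delta/c_\gamma$. We improve on this in three ways.

a) For every graph, every initial set, and every deadline $T\ge1/\Delta$, the optimal probability of meeting the deadline rises from almost zero to almost one within $O(\sqrt{\Delta\rho_T}+\Delta)$ of $\rho_T$. The bounds involve $n$ and $T$ only through $\rho_T$ (Theorem 1(a)).

b) The exponential lower bound holds for all $r\le(1-\varepsilon)\rho_T/4$, provided that $\rho_T$ and $T$ exceed large multiples of $\Delta\ln n$ and $\Delta(n/\rho_T)^2$, respectively (Theorem 1(b)). In the setting of [7], $T$ can be a constant, the range of budgets contains that of [7], and the factor $160\Delta/c_\gamma$ becomes $4/(1-\varepsilon)$ (Corollary 1).

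c) A constant-factor gap is unavoidable in general. There are instances with maximum degree four on which the optimal median extinction time is $n^{\Theta(\ln n)}$, for a range of budgets whose endpoints have ratio almost two (Theorem 2).

We do not determine the best constant in b), which lies between $1/4$ and $1/2$. Note also that $\rho_T$ is defined by a finite-horizon control problem, not by a combinatorial formula. The content of b) is that failure over a short horizon certifies failure over an exponentially long one.

### 1.3. Related literature.

Lower bounds for arbitrary policies were obtained for expanders in [4], for graphs of nearly maximal CutWidth in [6], and for linear resistance in [7], which is the closest work to ours. Scaman, Kalogeratos, and Vayatis [13] give a sufficient budget of $(\sqrt W+\sqrt{\Delta(1+\ln n)})^2$ for policies that follow a fixed priority order. Efficiently computable policies are studied in [14], and imperfect observations in [9].

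There is also a deterministic game with slow recontamination. Bernshteyn and Lee [2] show that long paths can be left unguarded for a while in that game, an idea that we use in Section 8. Althoetmar, Schade, and Schürenberg [1] show that shortest winning strategies can be superpolynomially long. In our example, the slowdown survives random fluctuations and a near doubling of the budget.

Our proofs borrow several other ideas.

- Amplifying a success probability with a few free moves, which are paid for later, is the approach of MacRury and Surya [11] to adaptive random graph processes. A related multiplicative argument appears in [8]. Our version, Lemma 2, is modeled on Maurey's property $(\tau)$ [12].
- Lemma 3 extends the way in which the policy of [5] tracks a target set.
- Lemma 1 is the uncrossing argument of Bienstock and Seymour [3].
- The edge weights in the proof of Lemma 4 come from the rounding scheme of Kleinberg and Tardos [10].

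### 1.4. Outline of the paper.

Sections 2 and 3 give the model and the combinatorial tools. Section 4 states the results and derives Theorem 1 from three lemmas, which are proved in Sections 5–7. Section 8 proves Theorem 2, and Section 9 concludes. Corollary 1 is proved in the appendix.

## 2. The Model.

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes and degrees at most $\Delta$, where $1\le\Delta\le n$. Let $I_t$ be the set of infected nodes at time $t$, and let $\tau=\inf\{t:I_t=\emptyset\}$.

We construct the process from independent Poisson clocks. Each edge gives two *arcs*, $(u,v)$ and $(v,u)$, and each arc has a clock of rate one. When $(u,v)$ rings and $u$ is infected, $v$ becomes infected. There is also a *dose clock* of rate $r$. A *policy* names a node at each time, as a predictable function of the past of the clocks and of private randomness. When the dose clock rings, the named node receives a *dose* and becomes healthy. For a given $I_0$, we define

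$$p_r(T)=\sup_{\text{policies}}\mathbb P(\tau\le T),\qquad \rho_T=\inf\{r>0:\ p_r(T)\ge1/2\}.$$

These quantities agree with their counterparts in the model of [7]. A vector of curing rates is implemented by naming a random node. Conversely, the finite-state Bellman equation yields an optimal policy that uses only the time and the current infected set.

We record three elementary facts. First, $p_r(T)$ is nondecreasing in $r$, because doses can be discarded. Second,

$$\rho_T\le 3n\Delta\qquad\text{if } T\ge1/\Delta. \tag{1}$$

Indeed, with budget $3n\Delta$ the drift of $|I_t|$ can be kept at most $-2n\Delta$ until extinction. Then $\mathbb E[\tau]\le1/(2\Delta)$, and Markov's inequality applies.

Third, policies can be *restricted*. Given a policy on $G$ and a set $Z\subseteq I_0$, a controller on the fully infected induced subgraph $G[Z]$ can simulate the missing clocks and copy the policy. Its infected set then stays inside $Z\cap I_t$.

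## 3. Graph theoretic preliminaries.

### 3.1. Bags, cuts, and resistance.

A *bag* is a subset of $V$. For disjoint bags $A,B$, let $d(A,B)$ be the number of edges between them, and let $\operatorname{cut}(A)=d(A,V\setminus A)$. The total infection rate at time $t$ is $\operatorname{cut}(I_t)$. The cut is submodular:

$$\operatorname{cut}(A\cup B)+\operatorname{cut}(A\cap B)\le \operatorname{cut}(A)+\operatorname{cut}(B).$$

Following [7], a *crusade* is a sequence of bags in which each step removes at most one node and may add any number of nodes. Its *width* is the largest cut of a bag other than the first. The *resistance* $\gamma(A)$ is the least width of a crusade from $A$ to $\emptyset$, and $W=\gamma(V)$.

### 3.2. Uncrossing.

A family of bags is *hereditary* if it contains $\emptyset$ and is closed under taking subsets.

**Lemma 1.** *Let $\mathcal E$ be hereditary. Suppose that $X_0,\dots,X_m=\emptyset$ have cuts at most $\lambda$, and that $X_i\setminus X_{i+1}\in\mathcal E$ for all $i<m$. Then there is a decreasing sequence $B_0\supseteq\dots\supseteq B_m=\emptyset$ with the same two properties and with $B_0\supseteq X_0$.*

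*Proof.* Consider all sequences $B_0,\dots,B_m=\emptyset$, not necessarily decreasing, that have the two properties and satisfy $B_0\supseteq X_0$. Choose one that minimizes $\sum_i\operatorname{cut}(B_i)$ and, subject to that, $\sum_i|B_i|$. Suppose that $B_{i+1}\not\subseteq B_i$.

Replacing $B_i$ by $B_i\cup B_{i+1}$ enlarges none of the consecutive differences, so minimality gives $\operatorname{cut}(B_i\cup B_{i+1})\ge\operatorname{cut}(B_i)$. By submodularity, $\operatorname{cut}(B_i\cap B_{i+1})\le\operatorname{cut}(B_{i+1})$. Replacing $B_{i+1}$ by the smaller bag $B_i\cap B_{i+1}$ also enlarges no difference, which contradicts minimality. ∎

## 4. The main result and the core of its proof.

**Theorem 1.** *Consider a graph with $n$ nodes and degrees at most $\Delta$, an initial bag $I_0$, and a deadline $T\ge1/\Delta$. Write $\rho=\rho_T$.*

*(a) For every $x\ge1$,*

$$\sqrt r<\sqrt\rho-10\sqrt{\Delta x}\ \Longrightarrow\ p_r(T)\le e^{-x},$$

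$$\sqrt r>\sqrt\rho+10\sqrt{\Delta x}\ \Longrightarrow\ p_r(T)\ge 1-e^{-x}.$$

*(b) Let $C=2\cdot10^5$, $0<\varepsilon\le1/2$, and $x=\varepsilon^2\rho/(C\Delta)$. Suppose that*

$$x\ge\ln n\qquad\text{and}\qquad T\ge C\Delta\Big(\frac{n}{\varepsilon\rho}\Big)^2.$$

*If $r\le(1-\varepsilon)\rho/4$, then under every policy*

$$\mathbb P(\tau>e^x)\ge1-e^{-x},$$

*and in particular $\mathbb E[\tau]\ge e^x/2$.*

**Remarks.** In (b), the condition on $x$ excludes only cases with $e^x<n$. Given that condition, the one on $T$ holds whenever $T\ge n^2$. If $I_0=V$ and $r>\rho$, restarting an optimal policy every $T$ time units gives $\mathbb E[\tau]\le2T$.

For fixed $T$ and $\Delta$, the window in (a) has the right order on every graph. Indeed, the Hellinger bound shows that Poisson processes of rates $r$ and $R$ on $[0,T]$ are within total variation distance $\sqrt T\,|\sqrt R-\sqrt r|$. The same quantity therefore bounds $|p_R(T)-p_r(T)|$.

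In the setting of [7], the theorem takes the following form.

**Corollary 1.** *Fix $c_\gamma>0$, $\Delta$, and $0<\varepsilon\le1/2$. There are constants $T,c>0$ such that the following hold whenever $n$ is large and $\gamma(I_0)\ge c_\gamma n$.*

*(i) $\rho_T\ge c_\gamma^2n/(9\Delta)$.*

*(ii) If $r\le(1-\varepsilon)\rho_T/4$, every policy has $\mathbb P(\tau>e^{cn})\ge1-e^{-cn}$.*

*(iii) If $r\ge(1+\varepsilon)\rho_T$, some policy has $\mathbb P(\tau\le T)\ge1-e^{-cn}$.*

With $\varepsilon=1/10$, parts (i) and (ii) cover all $r\le c_\gamma^2n/(40\Delta)$, and so imply Theorem 1 of [7]. Our second theorem limits any improvement of the constant $1/4$.

**Theorem 2.** *Fix $0<\varepsilon<1/2$. There are constants $c_1,c_2>0$ and, for every large power of two $w$, a graph of maximum degree four with $w\le n\le w^7$ nodes and an initial bag, such that, as $w\to\infty$,*

$$p_{(2-\varepsilon)w}\big(n^{c_1\ln n}\big)\to0,\qquad p_{(1+\varepsilon)w}\big(n^{c_2\ln n}\big)\to1.$$

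On these instances, $\rho_T\ge(2-\varepsilon)w$ for every fixed polynomial deadline and all large $w$, while budget $(1+\varepsilon)w$ achieves extinction in time $e^{o(w)}$. Hence Theorem 1(b) becomes false if $1/4$ is replaced by a constant larger than $1/2$, whatever the value of $C$.

### 4.1. Three key lemmas.

The proof of Theorem 1 has three ingredients.

a) A small success probability can be made large with slightly more budget and a few *free doses*, that is, instantaneous cures that the controller may apply at will.

b) A real policy can imitate free doses, and also the blocking of arcs. A blocked arc costs about one unit of budget.

c) A bag that a policy clears by chance in a short time, ending at a small cut, can almost always be cleared on purpose.

The first two give part (a). For part (b), the third is combined with Lemma 1 to shorten an exponentially long successful trajectory.

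**Lemma 2.** *Let $\mathcal D$ be hereditary. Suppose that some policy with budget $r$ reaches $\mathcal D$ from $I_0$ by time $T$ with probability at least $p>0$. Let $0<q<1$, $\eta>0$, and $k\in\mathbb N$. Then some policy with budget $r/q^2$ and at most $k$ free doses reaches $\mathcal D$ by time $qT+\eta$ with probability at least $1-3q^k/p$.*

An *$(r,k,b)$-shadow* is an adapted bag-valued process $S_t$ that initially contains $I_0$, uses the same arc clocks as $I_t$, and obeys the following rules.

- A node leaves $S_t$ only through a dose from a clock of rate $r\ge0$, or through one of at most $k$ free doses.
- When an arc $(u,v)$ rings and $u$ is in the shadow, $v$ joins the shadow, unless the arc is *blocked*. The blocked arcs are chosen predictably, and there are at most $b$ of them at any time.
- Further nodes may be added to the shadow at will.

**Lemma 3.** *Consider an $(r,k,b)$-shadow, with $k\ge1$, that does not use its dose clock after a stopping time $\sigma\le t_0$. Let $z>1$, $t_1>0$, and $R\ge r+z^2(b+2k\Delta)$. Then some policy with budget $R$ achieves $I_t\subseteq S_t$ at some time $t\in[\sigma,\sigma+t_1]$, except with probability at most*

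$$(1+zbt_0)\Big(z^{-k}+z^k e^{-(1-1/z)^2Rt_1}\Big).$$

For the third lemma, fix positive parameters $r,\lambda,L,\alpha$. A bag is *low* if its cut is at most $\lambda$. A bag $P$ is *easy* if there is a family $\mathcal Z$ of subsets of $P$, called a *witness*, such that $P\in\mathcal Z$ and every nonempty $Z\in\mathcal Z$ has the following two properties.

- **(E1)** $d(Z,P\setminus Z)\le\lambda+1$.
- **(E2)** On the fully infected graph $G[Z]$, some policy with budget $r$ achieves the following with probability at least $\alpha$: by time $L$ it reaches a subset of some $Z'\in\mathcal Z$ with $Z'\subsetneq Z$. The bag $Z'$ may be random.

**Lemma 4.** *(i) The easy bags form a hereditary family.*

*(ii) For every initial bag $X$, every policy with budget $r$, and every stopping time $\sigma$,*

$$\mathbb P\big(\sigma\le L,\ I_\sigma\text{ is low},\ X\setminus I_\sigma\text{ is not easy}\big)\le n(\lambda+1)\alpha .$$

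### 4.2. Proof of Theorem 1(a).

We show that

$$p_r(T)\ge e^{-x}\ \Longrightarrow\ p_R(T)\ge1-e^{-x},\qquad\text{where } R=\big(\sqrt r+10\sqrt{\Delta x}\big)^2. \tag{2}$$

Since $e^{-x}<1/2<1-e^{-x}$, both assertions then follow from the definition of $\rho$ and monotonicity in the budget.

Put $s=\sqrt{\Delta x}$, $a=\sqrt r+6s$, $q=\sqrt r/a$, and $y=x/(1-q)$. Then $1-q=6s/a$, $\Delta y=as/6$, and $y\ge x$. Let $k=\lceil4y\rceil\le5y$, so that $q^k\le e^{-4x}$.

Apply Lemma 2 with $\mathcal D=\{\emptyset\}$ and $\eta=(1-q)T/3$. We obtain a process with budget $a^2$ and at most $k$ free doses that becomes extinct by time $t_0=qT+\eta$, except with probability $3e^{-3x}$. Regard it as an $(a^2,k,0)$-shadow, with $\sigma=t_0$.

We have $R=(a+4s)^2\ge a^2+8k\Delta$, so Lemma 3 applies with $z=2$ and $t_1=T-t_0=2(1-q)T/3$. Since $T\ge1/\Delta$,

$$\frac{Rt_1}{4}\ge\frac{a^2(1-q)}{6\Delta}=6y .$$

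The real epidemic therefore survives beyond $T$ with probability at most

$$3e^{-3x}+2^{-4y}+2^{5y}e^{-6y}\le3e^{-3x}+2e^{-5x/2}\le e^{-x}.$$

This proves (2). ∎

### 4.3. Proof of Theorem 1(b).

It suffices to treat $r=(1-\varepsilon)\rho/4$. By (1), $\rho/8\le r\le n\Delta$. Set

$$\delta=\frac{\varepsilon}{10},\quad z=1+\delta,\quad \lambda=z^2r,\quad L=\frac{4n}{\delta r},\quad \alpha=e^{-10x},\quad y=\frac{\delta^2r}{\Delta}.$$

Low and easy bags refer to these parameters. The hypotheses give

$$\delta\le\tfrac1{20},\qquad 250x\le y\le\delta^2n,\qquad L/2\ge1/n\ge e^{-x},\qquad n(\lambda+1)\le n^4\le e^{4x}. \tag{3}$$

Suppose that some policy with budget $r$ has $\mathbb P(\tau\le e^x)>e^{-x}$. We will show that $p_R(T)\ge1/2$ for

$$R=(4+25\delta)r=(1+5\varepsilon/8)(1-\varepsilon)\rho<\rho,$$

contrary to the definition of $\rho$.

**Step 1: Low bags are visited often.** While $I_t$ is not low, the drift of $z^{-|I_t|}$ is at most

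$$z^{-|I_t|}\big(\lambda(1/z-1)+r(z-1)\big)=-\delta^2r\,z^{-|I_t|}.$$

Since $z^{-n}\le z^{-|I_t|}\le1$, the conditional probability of seeing no low bag during the $L/2$ time units after a stopping time is at most

$$z^ne^{-\delta^2rL/2}\le e^{-\delta n}\le e^{-y}.$$

**Step 2: Reaching an anchor.** Call a bag an *anchor* if it begins a decreasing sequence of low bags that ends at $\emptyset$ and has easy consecutive differences.

Let $\sigma_0$ be the first time at which $I_t$ is low. Let $\sigma_{i+1}$ be the first such time that is at least $\sigma_i+L/2$, and put $X_i=I_{\sigma_i}$. Let $m=\lceil e^{2x}\rceil$. Consider the event that $\sigma_0\le L/2$ and that, for every $i<m$, we have $\sigma_{i+1}-\sigma_i\le L$ and $X_i\setminus X_{i+1}$ is easy. Apply Step 1 and Lemma 4(ii), conditionally on the history up to each $\sigma_i$. By (3), this event fails with probability at most

$$(m+1)\big(e^{-y}+e^{-6x}\big)\le3e^{-4x}\le e^{-x}/2 .$$

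If it holds and $\tau\le e^x$, then $X_m=\emptyset$, because $\sigma_m\ge mL/2\ge e^x$. By Lemmas 1 and 4(i), $X_0$ is then contained in an anchor. Consequently,

$$\mathbb P(\text{a subset of an anchor is reached by time }L)\ge e^{-x}/2\ge\alpha. \tag{4}$$

**Step 3: Checkpoints.** Fix a witness for each easy bag. A *checkpoint* is either $\emptyset$ or a bag $O\cup Z$ of the following form: $O$ is an anchor, $B\supseteq O$ is a low bag for which $P=B\setminus O$ is easy, and $Z$ is a nonempty member of the witness of $P$.

Every anchor is a checkpoint. For a nonempty anchor $B$, let $O$ be the next distinct bag in its sequence, and take $Z=P$.

Fix such a representation for each nonempty checkpoint. Its *walls* are the arcs leaving $O$, together with the arcs from $Z$ to the complement of $O\cup Z$. By (E1), their number is at most

$$\operatorname{cut}(O)+d(Z,P\setminus Z)+\operatorname{cut}(B)\le 3\lambda+1=:b .$$

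In particular, every checkpoint has cut at most $b$. With the walls blocked, a shadow can consist of the fixed bag $O$ and an epidemic on $G[Z]$. By (E2), with probability at least $\alpha$ this shadow can be brought, within time $L$, inside a strictly smaller checkpoint $O\cup Z'$.

**Step 4: Rounds.** Let $k=\lceil y/\delta\rceil\le2y/\delta$. The policy with budget $R$ works in rounds, each with its own shadow. We use Lemma 2 with $q=1/z$, $\eta=(1-q)L$, and $k$ free doses. It turns a success probability of $\alpha$ by time $L$ into a failure probability of at most $3z^{-k}/\alpha\le3e^{10x-y/2}$, with budget $\lambda$ and the same deadline $L$.

In the first round, the shadow starts at $I_0$ and follows the amplified version of (4). Its target is a subset of an anchor.

Each later round starts with the real infected set inside a nonempty checkpoint $K$, and with the shadow equal to $K$. Choose a checkpoint $K'\subseteq K$ that is minimal under inclusion subject to $|K\setminus K'|\le k$. Remove $K\setminus K'$ from the shadow by free doses. If $K'=\emptyset$, the target is met. Otherwise, block the walls of $K'$ and follow the amplified version of (E2). If this succeeds, the shadow lies inside a checkpoint $K''\subsetneq K'$, and minimality gives $|K\setminus K''|>k$.

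In either kind of round, let $\sigma\le L$ be the time at which the shadow meets its target or gives up. If it meets the target, enlarge it to the checkpoint reached, and from then on block just the arcs leaving that checkpoint. If it gives up, enlarge it to $V$. This defines a $(\lambda,2k,b)$-shadow.

Since $1\le\delta r$, $k\Delta\le2\delta r$, and $\delta\le1/20$,

$$\lambda+z^2(b+4k\Delta)\le\big(z^2+3z^4+9\delta z^2\big)r\le R .$$

Thus Lemma 3 applies with $t_0=t_1=L$. The round ends at the first time $t\ge\sigma$ with $I_t\subseteq S_t$. From (3),

$$1+zbL\le 15n/\delta\le e^{6x},\qquad e^{y}\le z^{2k}\le e^{4y},\qquad (1-1/z)^2RL\ge4\delta n\ge5y .$$

A round therefore ends successfully within time $2L$, except with conditional probability at most

$$3e^{10x-y/2}+2e^{6x-y}\le5e^{-10x}.$$

**Step 5: Counting.** We have $k\le2\delta n\le n/10$, so at most $n/k+2\le2n/k$ successful rounds lead to $\emptyset$. The probability that one of them fails is at most $10ne^{-10x}<1/2$. Their total duration is at most

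$$\frac{4Ln}{k}\le16\Delta\Big(\frac n{\delta r}\Big)^2\le16\Delta\Big(\frac{80n}{\varepsilon\rho}\Big)^2\le T .$$

Hence $p_R(T)\ge1/2$, which is the desired contradiction. ∎

## 5. Proof of Lemma 2.

We charge a factor $q$ for each free dose. The reciprocal of the resulting value function will turn out to be a supermartingale under the larger budget.

Fix a large $\Lambda$ and consider two discrete-time chains. In each step the controller names a node. Then an arc rings, or the named node receives a dose, or nothing happens.

- In the *slow* chain, each arc has probability $1/\Lambda$, and the dose has probability $r/\Lambda$.
- In the *fast* chain, these probabilities are $q/\Lambda$ and $r/(q\Lambda)$.

After adding a private idle clock, the process with budget $r$ is the slow chain run at rate $\Lambda$. Likewise, the process with budget $r/q^2$ is the fast chain run at rate $\Lambda/q$.

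Write $B^+$ for the bag obtained from $B$ in one step. Let $g_0$ be the indicator of $\mathcal D$, and define recursively

$$u_i(B)=\max_{B'\subseteq B}q^{|B\setminus B'|}g_i(B'),\qquad
g_{i+1}(B)=\begin{cases}1,&B\in\mathcal D,\\ \max_v\mathbb E_{\rm slow}[u_i(B^+)],&B\notin\mathcal D,\end{cases}$$

where $v$ is the named node. Then $0<u_i\le1$, and

$$q\,u_i(B)\le u_i(B\cup\{v\})\le u_i(B). \tag{5}$$

The first inequality in (5) is immediate. The second follows by induction. If $g_i$ is nonincreasing under inclusion, then so is $u_i$, as one sees by intersecting a maximizer for the larger bag with the smaller bag. Then $g_{i+1}$ is nonincreasing too, because each possible step preserves inclusion and $\mathcal D$ is hereditary.

Let $N=\lfloor\Lambda(T+\eta/2)\rfloor$. Since $u_i\ge g_i$, induction shows that $u_N(I_0)$ is at least the best probability of reaching $\mathcal D$ in $N$ slow steps without free doses. For large $\Lambda$, therefore,

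$$u_N(I_0)\ge p-\mathbb P\big(\mathrm{Poisson}(\Lambda T)>N\big)\ge p/2 .$$

Control the fast chain as follows. At a bag $B$, with $i$ steps remaining, use free doses to move to a maximizer $B'$ in the definition of $u_i(B)$. Stop if $B'\in\mathcal D$, which must be the case when $i=0$. Otherwise, name a node that attains $g_i(B')$ and take one step.

Let $F$ count the free doses used so far. We claim that $q^{-F}/u_i(B)$ is a supermartingale. It equals $q^{-F-|B\setminus B'|}/g_i(B')$, so it suffices to prove that

$$\mathbb E_{\rm fast}\Big[\frac1{u_{i-1}(B'^+)}\Big]\le\frac1{\mathbb E_{\rm slow}[u_{i-1}(B'^+)]}=\frac1{g_i(B')} . \tag{6}$$

Put $Y=u_{i-1}(B'^+)/u_{i-1}(B')$. If an arc rings, (5) gives $q\le Y\le1$, so $q(1/Y-1)\le1-Y$. If a dose occurs, then $1\le Y\le1/q$, so $q^{-1}(1/Y-1)\le1-Y$. Weighting these inequalities by the slow probabilities yields

$$\mathbb E_{\rm fast}[1/Y]\le2-\mathbb E_{\rm slow}[Y]\le1/\mathbb E_{\rm slow}[Y],$$

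which is (6).

When the policy stops, $g_i(B')=1$. The total number of free doses thus satisfies $\mathbb E[q^{-F}]\le2/p$, and so $\mathbb P(F>k)\le2q^k/p$. As $\Lambda\to\infty$, the duration of $N$ fast steps converges in probability to $q(T+\eta/2)$. For large $\Lambda$ it exceeds $qT+\eta$ with probability at most $q^k/p$. We let the policy give up when it runs out of free doses or of time, and the lemma follows. ∎

## 6. Proof of Lemma 3.

Let $D_t=I_t\setminus S_t$. Split the real dose clock into independent clocks of rates $r$ and $R-r$. Until time $\sigma$, the first serves as the shadow's clock and treats the same node in both processes. The second treats a node of $D_t$, if there is one. After $\sigma$, both treat $D_t$.

Let $Y_t$ be $|D_t|$ plus the number of unused free doses. Its initial value is $k$. It does not increase through free doses, through the shadow's ordinary doses, or through additions to the shadow. An arc can increase it, by one, only if the arc is blocked or its tail is in $D_t$. While $Y_t<2k$, the rate of increases is therefore at most $b+2k\Delta$.

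Suppose that $Y_t<2k$ and $D_t\neq\emptyset$. Let $\beta\in\{R-r,R\}$ be the rate devoted to $D_t$. Since $b+2k\Delta\le\beta/z^2$, the drift of $z^{Y_t}$ is at most

$$z^{Y_t}\Big(\frac{\beta(z-1)}{z^2}-\beta\big(1-\tfrac1z\big)\Big)=-\beta\big(1-\tfrac1z\big)^2z^{Y_t}.$$

If $D_t=\emptyset$, then $Y_t\le k$ and the drift is at most $bz^{k+1}$.

Put $\kappa=(1-1/z)^2R$. Let $\nu$ be the earliest of three times: the first time with $Y_t=2k$, the first time $t\ge\sigma$ with $D_t=\emptyset$, and $\sigma+t_1$. Up to time $\nu$, the process $z^{Y_t}e^{\kappa(t-\sigma)^+}$ has drift at most $bz^{k+1}$ before $\sigma$, and at most zero afterwards. Hence

$$\mathbb E\big[z^{Y_\nu}e^{\kappa(\nu-\sigma)^+}\big]\le z^k(1+zbt_0).$$

If $D_t$ is nonempty throughout $[\sigma,\sigma+t_1]$, the random variable on the left is at least $z^{2k}$ or at least $e^{\kappa t_1}$. Markov's inequality completes the proof. ∎

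## 7. Proof of Lemma 4.

(i) The empty bag is easy. Let $P$ have witness $\mathcal Z$, and let $P'\subseteq P$. We show that $\{Z\cap P':Z\in\mathcal Z\}$ is a witness for $P'$. Write a nonempty member as $Z\cap P'$, with $Z\in\mathcal Z$ minimal under inclusion. Property (E1) is inherited from $Z$. For (E2), restrict the policy on $G[Z]$ to $G[Z\cap P']$. By minimality, each $Z'\in\mathcal Z$ with $Z'\subsetneq Z$ satisfies $Z'\cap P'\subsetneq Z\cap P'$.

(ii) The difficulty is that each individual value of $X\setminus I_\sigma$ may have a tiny probability. We will show that a typical value can nevertheless be cleared piece by piece, using fresh runs of the same policy, while cutting few edges in total.

Suppose that the event in (ii) has probability greater than $n(\lambda+1)\alpha$. Let $\mu$ be the conditional law of $P=X\setminus I_\sigma$ given that event. For a node $v\in X$ and an edge $f\subseteq X$, define

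$$h_v=\mu(v\in P),\qquad h_f=\mu(f\cap P\ne\emptyset),\qquad s_f=\mu(|f\cap P|=1).$$

An edge between $P$ and $X\setminus P$ belongs to the cut of the low bag $I_\sigma$, so $\sum_fs_f\le\lambda$. For $Z\subseteq X$, let

$$\Psi(Z)=\sum_{f\subseteq Z}\frac{s_f}{h_f}+\sum_{v\in Z}\frac1{nh_v},$$

omitting terms with zero denominator. Since $\mu(f\subseteq P)\le h_f$, we have $\mathbb E_\mu[\Psi(P)]\le\lambda+1$. Choose $P_0$ in the support of $\mu$ with $\Psi(P_0)\le\lambda+1$. No denominator vanishes for a node or an edge inside $P_0$.

By the definition of $\mu$, the bag $P_0$ is not easy. We obtain a contradiction by showing that

$$\mathcal Z=\big\{Z\subseteq P_0:\ d(Z,P_0\setminus Z)+\Psi(Z)\le\lambda+1\big\}$$

is a witness for it. This family contains $P_0$ and satisfies (E1). Fix a nonempty $Z\in\mathcal Z$. For $P$ drawn from $\mu$, put

$$\xi=d(Z\setminus P,\,Z\cap P)+\Psi(Z\setminus P)-\Psi(Z).$$

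Then

$$\mathbb E_\mu[\xi]=\sum_{f\subseteq Z}\Big(s_f-h_f\frac{s_f}{h_f}\Big)-\sum_{v\in Z}\frac{h_v}{nh_v}=-\frac{|Z|}n\le-\frac1n .$$

Since $\xi\ge-\Psi(Z)\ge-(\lambda+1)$, it follows that $\mu(\xi<0)\ge1/(n(\lambda+1))$.

When $\xi<0$, the bag $Z'=Z\setminus P$ is a proper subset of $Z$. It belongs to $\mathcal Z$, because

$$d(Z',P_0\setminus Z')+\Psi(Z')\le d(Z,P_0\setminus Z)+\Psi(Z)+\xi .$$

Finally, restrict the given policy to $G[Z]$. At time $\sigma$, its infected set lies inside $Z\cap I_\sigma=Z\setminus P$. With probability at least $\alpha$, the event in (ii) occurs and $\xi<0$. This proves (E2). ∎

## 8. Proof of Theorem 2.

In our construction, guarding $w$ paths costs $w$ units of budget, and clearing a barrier attached to one of the paths costs about $w$ more. With less than $2w$, the controller has to let the infection advance along many paths while it clears a barrier. This infects many smaller barriers, and each of them poses the same problem again.

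### 8.1. The construction.

Let $\delta=\varepsilon/10$, and fix a power of two $M\ge128/\delta$. Let $h$ be the largest integer with $M^{2h}\le\sqrt w$, so that $h=\Theta(\ln w)$. For $0\le j\le h$, put

$$m_j=w^3M^{2j},\qquad \ell_j=Mm_j .$$

Throughout this section $w$ is large, and implicit constants may depend on $\varepsilon$.

A *barrier of level $j$* is a grid with $w$ rows and $m_j$ columns, together with a complete binary tree whose leaves are the nodes of the first row, in order.

A *leg* is a path with positions $0,\dots,\ell_h-1$, with one barrier at each multiple $p$ of $\ell_0$. The level of that barrier is the largest $j\le h$ such that $\ell_j$ divides $p$. Its root is joined to position $p$ by an edge. The only barrier of level $h$ on a leg is at position $0$.

The graph consists of $w$ legs and a *core*, which is a grid with $3w$ rows and $w^3$ columns. The last position of leg $i$ is joined to the first node of row $i$ of the core. There are at most $w^{3/2}$ barriers, the maximum degree is four, and $n=O(w^6)$. The bag $I_0$ consists of position $0$ and its barrier in every leg.

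We need one property of a grid with $a$ rows and at least $a$ columns:

$$\text{if a set and its complement both have at least }a^2\text{ nodes, at least }a\text{ edges join them.} \tag{7}$$

Otherwise, some row is uncut and fewer than $a$ columns are cut. The uncut columns lie on the same side as that row, so the other side has fewer than $a^2$ nodes.

### 8.2. Budget $(2-\varepsilon)w$ is slow.

Let $T^*=\lfloor w^{h/2}\rfloor=n^{\Theta(\ln n)}$, and fix any policy with budget $(2-10\delta)w$. Let $u$ be a node of a leg, and let $Q$ be either a barrier grid on that leg or the leg's row of the core. The corresponding *route* is the union of $Q$ and a fixed shortest path from $u$ to $Q$. There are polynomially many routes. With probability $1-o(1)$, uniformly over policies, both of the following hold.

- **(G1)** Each interval $(i,i+1]$, with $i<T^*$ an integer, contains at most $(2-9\delta)w$ doses.
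- **(G2)** Let $U$ be a barrier grid, the core, or a route. Let $s<s'\le T^*$ be integers, and let $a\in\{1,w,3w\}$ satisfy $a(s'-s)\ge w$. If nodes of $U$ become infected at total rate at least $a$ throughout $(s,s')$, then at least $(1-\delta)a(s'-s)$ infections occur in $U$ during $(s,s']$.

Indeed, each single requirement fails with probability $e^{-\Omega(w)}$, by the Chernoff bound for counting processes, and there are $e^{O(\ln^2w)}$ requirements. We assume (G1), (G2), and $\tau\le T^*$, and derive a contradiction.

**No row of the core is ever fully infected.** Suppose that the core has at least $10w^2$ infected nodes at an integer time before $T^*$. It receives at most $2w$ doses in the next unit of time. If it keeps at least $9w^2$ healthy nodes throughout that unit, then (7) and (G2) give more than $2w$ infections. If not, it ends the unit with at least $3w^4-9w^2-2w$ infected nodes. Either way, it again has at least $10w^2$ infected nodes, and so it is still infected at time $T^*$. A fully infected row would start this induction at the next integer time, contrary to $\tau\le T^*$.

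**Drops and rises.** Call a barrier *light* if less than half of its grid is infected, and *saturated* if at least three quarters of its grid is infected. A *drop* is a time interval $[s,s']$ such that the barrier is saturated just before $s$, light at $s'$, and neither during $[s,s')$. A *rise* is defined with the two states exchanged. Between two rises of a barrier there is a drop.

Let $\theta\le\tau$ be the first time by which $\lceil\delta w\rceil$ different barriers of level $h$ have completed a drop. Let $N_j$ count the drops of level $j$ completed by time $\theta$. Thus $N_h\ge\delta w$. Before $\theta$, all but fewer than $\delta w$ legs contain a barrier that is not light. We will prove that

$$N_j\ge2\delta w\,N_{j+1}-w^{3/2},\qquad 0\le j<h. \tag{8}$$

Fix $j<h$, let $t=m_{j+1}/32$, and divide time into *windows* $(it,(i+1)t]$. Note that $\delta t\ge4\ell_j$ and $t\le w^{7/2}$.

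**Each drop of level $j+1$ forces many legs to be neglected.** During such a drop, the number of infected nodes in the grid falls by $8wt$. By (G1), the two incomplete windows at its ends account for at most $4wt$. The drop therefore contains a whole window over which the number decreases.

In that window, (7) and (G2) give at least $(1-\delta)wt$ infections in the grid, so the grid receives at least as many doses. By (G1), at most $(1-8\delta)wt$ doses go elsewhere. In particular, different drops of level $j+1$ yield different windows.

Count each leg's row of the core as part of that leg. Of the other $w-1$ legs, at most $(1-4\delta)w$ receive more than $(1-4\delta)t$ doses in the window. Hence at least $3\delta w-1\ge2\delta w$ legs receive at most $(1-4\delta)t$ doses and also contain a barrier that is not light at the start of the window. Call these legs *neglected*.

**Each neglected leg has a rise of level $j$ within the window.** Consider the last barrier on the leg that is not light at the start of the window. It has at least $w^4/2>t$ infected nodes, so one of them, say $u$, stays infected throughout the window. Let $Q$ be the grid of the next barrier of level $j$, or the leg's row of the core if there is no such barrier. Of any two consecutive multiples of $\ell_j$ on the path, at least one carries a barrier of level exactly $j$. The route $U$ from $u$ to $Q$ thus has at most $3\ell_j$ nodes outside $Q$.

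Suppose that $Q$ is a row of the core, or a grid that never becomes saturated in the window. Then the connected set $U$ always contains both an infected and a healthy node, so its infection rate is at least one. Put $t'=\lceil(1-\delta)t\rceil$. By (G2), at least $(1-2\delta)t$ infections occur in $U$ during the first $t'$ time units of the window. For the rest of the window, $U$ therefore has at least $2\delta t$ infected nodes, and $Q$ has at least

$$2\delta t-3\ell_j\ge5\ell_j>w^3 .$$

This is impossible for a row of the core. For a grid, (7) and (G2) give at least $(1-\delta)w(t-t')\ge2w\ell_j$ further infections in $Q$. This exceeds $|Q|+t$, which is also impossible. Thus $Q$ is the grid of a barrier that starts the window light and becomes saturated during it.

There are consequently at least $2\delta wN_{j+1}$ rises of level $j$ by time $\theta$. Except for the first rise of each barrier, each is preceded by its own drop. This proves (8).

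Starting from $N_h\ge\delta w$, induction gives $N_j\ge\delta wN_{j+1}$ for all $j<h$, and hence $N_0\ge(\delta w)^{h+1}$. Every drop ends with a different dose, so $(\delta w)^{h+1}\le2wT^*$. This is false for large $w$, and the first assertion of Theorem 2 follows.

### 8.3. Budget $(1+\varepsilon)w$ suffices.

Let $R=(1+10\delta)w$ and $k=\lfloor\delta w/8\rfloor$. The policy maintains a shadow and works in *steps*. A step starts with the infected set inside the shadow. It removes at most $k$ nodes from the shadow, blocks at most $(1+\delta)w$ arcs, and lasts until the infected set is inside the shadow again.

Apply Lemma 3 with $r=0$, $\sigma=t_0=0$, $t_1=1$, and $z=1+\delta$. Its hypothesis holds because $(1+\delta)^2(1+2\delta)\le1+10\delta$. A step therefore lasts at most one time unit, except with probability

$$z^{-k}+z^ke^{-\delta^2w}=e^{-\Omega(w)}.$$

We say that leg $i$ has *front* $f_i$ if the shadow on that leg consists of the positions up to $f_i$ and their barriers. A leg with front $-1$ is empty and is ignored from then on. Exactly one arc leaves the shadow on every other leg that has a front.

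For a set $H$ of legs and $i\in H$, we define a recursive procedure $\mathrm{Retreat}(i,H)$. It lowers $f_i$ by one and returns all other fronts to their previous values. Its precondition is that, if position $f_i$ carries a barrier of level $j$, the fronts of the legs outside $H$ are multiples of $\ell_j$.

If position $f_i$ carries no barrier, remove it in one step, blocking all of the at most $w$ arcs that leave the shadow. If it carries a barrier of level $j$, proceed as follows.

1. Remove the barrier and then position $f_i$, at $k$ nodes per step. Take the tree nodes in symmetric order (left subtree, root, right subtree), and remove each column from top to bottom when its leaf is reached. Block the arcs that leave the shadow on the legs in $H$, and no others. These number at most $w+1$ in the grid, $O(\ln w)$ in the tree, and $|H|+1$ elsewhere. The removal takes at most $\lceil2wm_j/k\rceil\le\ell_j/4$ steps.

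2. Meanwhile, the shadow grows freely on the legs outside $H$. Advancing $\ell_j/2$ positions along a path requires $\ell_j/2$ successive rings. The probability that some leg does so within time $\ell_j/4$ is $e^{-\Omega(w)}$. Outside this event, enlarge the shadow so that the front of each of these legs is exactly $\ell_j/2$ above its previous value. By the precondition, the new fronts are below $\ell_h$.

3. For each of these legs $i'$ in turn, call $\mathrm{Retreat}(i',H\cup\{i'\})$ exactly $\ell_j/2$ times.

The calls in item 3 meet only barriers of levels $j'<j$. At each of these calls, the fronts of the legs outside $H\cup\{i'\}$ are multiples of $\ell_j/2$, and hence of every such $\ell_{j'}$. The preconditions therefore hold.

Initially every front is $0$. We call $\mathrm{Retreat}(i,\{i\})$ for $i=1,\dots,w$, which empties the shadow. The recursion has depth at most $h+2$, so $|H|\le h+2$, and no step blocks more than $(1+\delta)w$ arcs. Each call performs at most $\ell_h$ steps itself and makes at most $w\ell_h$ further calls. The total number of steps is thus $(w\ell_h)^{O(h)}=n^{O(\ln n)}$.

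By the union bound, the probability of any failure is $n^{O(\ln n)}e^{-\Omega(w)}=o(1)$. This proves the second assertion of Theorem 2. ∎

## 9. Conclusions.

For each deadline of at least $1/\Delta$, the budget needed to eliminate an epidemic has a sharp threshold on every graph. Under the size conditions of Theorem 1(b), extending a short deadline to an exponentially long one lowers that threshold by a factor of at most about four. On the instances of Theorem 2, it does lower it by a factor of almost two.

Three questions remain open. The first is the exact worst-case factor. Our value of four consists of one unit for the original policy and three for the walls of a checkpoint, and we do not know whether all three are needed at once. The second is whether the factor can be $1+o(1)$ when the resistance is linear in $n$, or when all nodes start infected. The instances of Theorem 2 have neither property. The third is how well $\rho_T$ can be approximated in polynomial time, since the policies used to prove Theorem 1 rely on dynamic programming over all bags.

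## Appendix A. Proof of Corollary 1.

Let $T=\max\{1,\,81C\Delta^3/(\varepsilon^2c_\gamma^4)\}$. Once (i) is known, the hypotheses of Theorem 1(b) hold for large $n$, which gives (ii). Part (iii) follows from (i) and Theorem 1(a), with $x$ a small multiple of $n$.

For (i), we use a short form of the counting argument of [7]. Put $g=c_\gamma n$, $r=g^2/(9\Delta n)$, and $\ell=2.2n/g$. Consider consecutive intervals of length $\ell$, starting at time $0$ and ending with the first one that begins after $T$. Their number $m$ does not depend on $n$. By Chernoff bounds, the following hold with probability $1-o(1)$, uniformly over graphs and policies with budget $r$.

- Each interval contains fewer than $g/(4\Delta)$ doses.
- Each interval throughout which the cut is at least $g/2$ contains more than $n$ infections.

An interval of the second kind would start with at least $g/(2\Delta)$ infected nodes, and so would end with more than $n$. Hence the $i$th interval contains a time at which the infected bag, say $X_i$, has cut less than $g/2$. With $X_0=I_0$, we have $|X_{i-1}\setminus X_i|<g/(2\Delta)$ for $1\le i\le m$.

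Suppose also that $\tau\le T$, so that $X_m=\emptyset$. For each $i$, move from $X_{i-1}$ to $X_{i-1}\cup X_i$, and then remove the nodes of $X_{i-1}\setminus X_i$ one at a time. This is a crusade from $I_0$ to $\emptyset$. Each bag after the first differs from some $X_i$, $i\ge1$, in fewer than $g/(2\Delta)$ nodes, so its cut is less than $g$. This contradicts $\gamma(I_0)\ge g$. Thus $p_r(T)=o(1)$, and $\rho_T\ge r=c_\gamma^2n/(9\Delta)$ for large $n$. ∎
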